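# Scale the Reaction: Exact Parameterization of Contracting Output Feedback for Prestabilized Lipschitz Plants via Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For partially-observed nonlinear plants with unknown disturbances, the Youla parameterization of Barbara, Wang, Megretski and Manchester guarantees contraction only up to a disturbance-dependent tube. We remove the tube by multiplying the output of the Youla parameter by a scalar gain that varies with time but not with the signals. We assume discrete-time, globally Lipschitz dynamics, a contracting base loop and a contracting observer. The construction is a bijection from all Lipschitz read-outs of a contracting Youla state onto those that give a contracting and Lipschitz closed loop. An observer-free variant covers every Lipschitz controller with a contracting closed loop, provided the base controller's own state equation is contracting. Time variation cannot be avoided: for a three-state plant, no connected continuous family of time-invariant controllers with contracting loops contains both $u=0$ and $u=y$, although each gives a contracting loop. We also give a periodic version that needs finitely many sensitivity bounds. It can be made smooth in the parameters while covering any time-invariant read-out whose contraction survives additive perturbation of its output. Computing the gains can be expensive, and we prove a hardness result for complete parameterizations.

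**Index Terms:** Youla parameterization, contraction, output feedback, periodic control, learning-based control.

## I. Introduction

A policy class for learning-based control is most useful when it contains no destabilizing controller and omits no stabilizing one. For linear plants, the Youla–Kučera parameterization [2], [3] achieves both with a free stable parameter.

Barbara, Wang, Megretski and Manchester [1] studied how far this extends when the plant is nonlinear, its state is partially observed, and stability is incremental. With all three features present, they showed that a contracting and Lipschitz Youla parameter can destroy closed-loop contraction. Their main theorem [1, Thm. 4] guarantees the weaker property of *d-tube* contraction and Lipschitzness. Two trajectories with the same inputs approach each other only to within a distance proportional to the disturbance. In this paper we recover full contraction, and an exact parameterization, in the same setting.

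### A. Objectives

We adopt the three requirements proposed in [1].

- **R1 (stable):** every parameter value gives a contracting and Lipschitz closed loop.
- **R2 (expressive):** as many such closed loops as possible are represented, ideally all.
- **R3 (differentiable):** the controller depends smoothly on an unconstrained vector.

Theorems 2 and 3 meet R1 and R2 exactly. Section VI adds R3, at the price of a robustness condition on the controllers covered.

### B. Parameterizations of Incrementally Stabilizing Policies

Classical nonlinear Youla parameterizations, such as [4], concern non-incremental stability. Exact incremental results are known for linear plants [5] and for noise-free state feedback [1, Thm. 2]. For nonlinear output feedback, [6], [7] exclude disturbances, and the incremental results of [8] require disturbances that can be measured or reconstructed. With unknown disturbances, [1, Prop. 2] recovers contraction by restricting the parameter through a sufficient quadratic constraint.

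More recently, [9] characterized all locally exponentially stabilizing state feedbacks for input-affine plants, and [10] parameterized networks within a fixed Lipschitz margin. The tutorial [11] identifies a principle behind the exact parameterizations: the signal driving the free parameter is generated independently of that parameter. This is the property that fails in the counterexample of [1]. Our construction does not need it.

### C. Normalization and Periodic Control

Several of our ingredients have precedents. Dividing by a measure of size underlies spectral normalization [12] and dynamic normalization in adaptive control [13]. Enforcing stability through the magnitude of a policy alone is the idea of [14]. Inverting a closed-loop relation one time step at a time is standard in nonlinear system level synthesis [15]. Periodic compensation is known to overcome limitations of time-invariant control [16], and stable phases can offset unstable ones [17]. What we add is normalization by the worst-case incremental sensitivity of the loop under construction, and a proof that this loses no stabilizing feedback.

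### D. Contributions & Paper Outline

The positive results assume globally Lipschitz maps and a contracting base loop.

- We exhibit a plant for which no continuous parameterization by time-invariant controllers, over a connected parameter set, gives all and only contracting closed loops (Theorem 1).
- Given a contracting observer, a scalar gain upgrades the d-tube guarantee to contraction and Lipschitzness, with explicit constants. The resulting map is a bijection, and it is the identity when the innovations are decoupled from the control (Theorem 2).
- If the base controller's state equation is contracting, an observer-free variant covers every Lipschitz controller with a contracting loop (Theorem 3).
- We give periodic and smooth versions (Theorem 4, Proposition 1) and a computational limit (Proposition 2).

Sections II and III give the problem and the construction. Sections IV–VI state the results, which are proved in the Appendix.

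### E. Notation

We write $|\cdot|$ for the Euclidean norm, $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$, and $[x;y]$ for concatenation. The elementwise absolute value is $\operatorname{abs}(\cdot)$, and $\operatorname{Lip}(g)$ is the least Lipschitz constant of $g$. For trajectories labelled $a$ and $b$, we put $\Delta x=x^a-x^b$.

## II. Problem Formulation

### A. Problem Statement

As in [1], the plant is

$$x_{t+1}=f(x_t,\eta_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t. \tag{1}$$

The input $\eta$ is known, while $w$ and $v$ are unknown and arbitrary. We set $e=[\eta;w;v]$ and $z=[x;u]$. A base controller with an auxiliary input $\tilde u$ is given:

$$s_{t+1}=f_b(s_t,\eta_t,u_t,y_t),\qquad u_t=h_b(s_t,\eta_t,y_t)+\tilde u_t. \tag{2}$$

A *Lipschitz controller* is a finite-dimensional system

$$\phi_{t+1}=f_{K,t}(\phi_t,\eta_t,y_t),\qquad u_t=h_{K,t}(\phi_t,\eta_t,y_t) \tag{3}$$

whose maps are globally Lipschitz, uniformly in $t$. We seek to parameterize those for which the closed loop is contracting and $e\mapsto z$ is Lipschitz.

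### B. Definitions of Stability

**Definition 1 (Contraction).** A system with state $\xi$ is *contracting*, with rate $\alpha\in(0,1)$ and overshoot $\beta\ge1$, if

$$|\Delta\xi_t|\le\beta\alpha^{t-k}|\Delta\xi_k|$$

for all $t\ge k\ge0$, all pairs of states at time $k$, and every common input.

For time-invariant systems this is the definition used in [1].

**Definition 2 (Lipschitz system).** A system $e\mapsto z$ with state $\xi$ is *Lipschitz* if there is a $\gamma$ such that every pair of trajectories satisfies $\|\Delta z\|_T\le\gamma(\|\Delta e\|_T+|\Delta\xi_0|)$ for all $T$.

The d-tube properties of [1] allow extra terms in both inequalities, proportional to the disturbances themselves and to the initial observer errors.

## III. Normalized Youla Parameterization

### A. Two Controller Architectures

In both architectures, a learned *read-out* maps an available signal $\zeta$ to an action $\mu$.

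The **Youla form** is the architecture of [1]. It adds an observer and a Youla state to (2):

$$\hat x_{t+1}=f_o(\hat x_t,\eta_t,u_t,y_t),\qquad \tilde y_t=y_t-h(\hat x_t),\qquad q_{t+1}=f_q(q_t,\eta_t,\tilde y_t). \tag{4}$$

Here the total state is $\chi=[x;s;\hat x;q]$, with $\zeta=[q;\eta;\tilde y]$ and $\mu=\tilde u$. A Youla parameter $\mathcal Q$ consists of $f_q$ and a read-out.

The **recurrent form** replaces (4) by a memory $r$ that the read-out overwrites. Here $\chi=[x;s;r]$, $\zeta=[r;s;\eta;y]$ and $\mu_t=[\tilde u_t;r_{t+1}]$.

We use the following assumptions.

- **A1** *Contracting base loop:* the system (1), (2) with input $(e,\tilde u)$ is contracting.
- **A2** *Lipschitz maps:* $f,h,f_b,h_b$, and $f_o,f_q$ when present, are globally Lipschitz.
- **A3** *Contracting filters (Youla form only):* the observer with input $(\eta,u,y)$ and the $q$-equation with input $(\eta,\tilde y)$ are contracting.

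Before the read-out is connected, either architecture has the form

$$\chi_{t+1}=F(\chi_t,e_t,\mu_t),\qquad \zeta_t=Z(\chi_t,e_t), \tag{5}$$

and $z_t$ is a Lipschitz function of $(\chi_t,e_t,\mu_t)$. With input $(e,\mu)$, system (5) is a cascade of contracting systems, so it is contracting by Lemma 1 in the Appendix. We fix its rate $\alpha$, its overshoot $\beta$, and a Lipschitz constant $L\ge1$ for both $F$ and $Z$.

Let $\mathbb H$ be the vector space of sequences $G=(G_t)_{t\ge0}$ of maps $\zeta\mapsto\mu$ with $\operatorname{Lip}(G):=\sup_t\operatorname{Lip}(G_t)<\infty$. Let $\mathbb S\subseteq\mathbb H$ consist of those $G$ for which the feedback $\mu_t=G_t(\zeta_t)$ makes (5) contracting. By Lemma 1, $e\mapsto z$ is Lipschitz for each $G\in\mathbb S$.

### B. The Scalar Gain

For the loop closed by $G\in\mathbb H$, and $0\le k\le t$, define

$$m_{t,k}(G)=\sup\frac{|\Delta\chi_t|}{|\Delta\chi_k|},\qquad \sigma_{t,k}(G)=\sup\frac{|\Delta\zeta_t|}{|\Delta\chi_k|}. \tag{6}$$

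The suprema range over distinct states at time $k$ and all common inputs $e$. They are finite, since each closed-loop step is Lipschitz, and $\sigma_{t,k}\le Lm_{t,k}$. The *accumulated sensitivity* is

$$S_t(G)=1+\sum_{k=0}^{t}\sigma_{t,k}(G).$$

It depends only on $G_0,\dots,G_{t-1}$. Hence, for any $H\in\mathbb H$, the following recursion is explicit:

$$a_t=\frac{S_t(0)}{S_t(G)},\qquad G_t=a_tH_t,\qquad t=0,1,\dots \tag{7}$$

We write $G=\mathcal N(H)$. The gain falls when earlier feedback has made $\zeta$ more sensitive than it is under the base controller alone. The numbers $a_t$ depend on the model and on $H$, but not on the measurements.

## IV. Results for Partially-Observed Nonlinear Systems

### A. Counterexample for Time-Invariant Parameterizations

One might hope to repair the parameterization of [1] while keeping it time-invariant, for instance by restricting $\mathcal Q$ or changing the observer. The next example shows that no continuous repair of this kind is exact in general.

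**Example 1.** With $\omega_t=4\operatorname{abs}(x_t)\in\mathbb R^3$, consider

$$x_{t+1}=A\omega_t+Bu_t+w_t,\qquad y_t=C\omega_t+v_t, \tag{8}$$

$$A=\begin{bmatrix}0&0&0\\1&0&0\\1&1&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\-1&1\end{bmatrix},\qquad C=\begin{bmatrix}0&1&1\\-1&0&1\end{bmatrix}.$$

The matrix $A$ is strictly lower triangular and $A+BC$ is strictly upper triangular. Under either $u=0$ or $u=y$, trajectories with common disturbances therefore coincide after three steps, and the loop is contracting and Lipschitz. The assumptions of [1] hold with the zero base controller and a copy of the plant as observer.

**Theorem 1.** *Let $\Theta$ be a connected metric space. Let $\mathcal K_\theta$, $\theta\in\Theta$, be time-invariant controllers for (8) with a common finite state dimension, whose state and output maps are jointly continuous in $(\theta,\phi,y)$. Suppose every $\mathcal K_\theta$ gives a contracting closed loop. Then the family does not contain both a realization of $u=0$ and a realization of $u=y$.*

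A realization here is a controller with the stated input-output map from some initial state. The theorem allows nonlinear and nonsmooth controllers of any order, and the contraction constants may depend on $\theta$.

For example, take the zero base controller and a class of time-invariant Youla parameters that is closed under scaling by $[0,1]$, such as a frequency-weighted gain ball. The class either contains a non-contracting loop or omits $u=y$. For linear plants the set of stabilizing *realizations* of fixed order can be disconnected [18], but any two stabilizing input-output maps are joined by a segment of Youla parameters.

### B. Contracting and Lipschitz Responses

Our main result shows that a scalar time variation removes the obstruction.

**Theorem 2.** *Suppose A1 and A2 hold, together with A3 in the Youla form. Put $c=\beta/(1-\alpha)$.*

1. *For every $H\in\mathbb H$, the closed loop under $\mathcal N(H)$ is contracting and $e\mapsto z$ is Lipschitz. For every common input $e$ and all $t\ge k$,*

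$$|\Delta\chi_t|\le M\Big(1-\frac1M\Big)^{t-k}|\Delta\chi_k|,\qquad M=c\big(1+L(1+cL)\operatorname{Lip}(H)\big). \tag{9}$$

2. *The map $\mathcal N:\mathbb H\to\mathbb S$ is a bijection, with inverse*

$$H_t=\frac{S_t(G)}{S_t(0)}\,G_t. \tag{10}$$

3. *Suppose that in (5), for every initial state and every $e$, the signal $\zeta$ does not depend on $\mu$. Then $a_t\equiv1$ for every $H$.*

No smallness condition is imposed on $H$ or on the disturbances. The constant $M$, which bounds both the overshoot and the time constant, grows only linearly with $\operatorname{Lip}(H)$.

**Corollary 1.** *Under the hypotheses of [1, Thm. 4], multiplying the output of any contracting and Lipschitz $\mathcal Q$ by the gain (7) gives a contracting and Lipschitz closed loop.*

Thus the tube and the transient terms both disappear. Theorem 2 also does not use the observer correctness assumed in [1].

A small enough gain would already give contraction. Part 2 shows that (7) does so without discarding any stabilizing read-out.

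Part 3 shows that the construction extends the known exact cases. For a linear plant with a Luenberger observer, $\tilde y$ does not depend on $\tilde u$. The same holds for noise-free state feedback with $\hat x_{t+1}=f(y_t,\eta_t,u_t)$. In both cases (7) returns the usual Youla controller.

**Example 2.** Take the scalar plant $x_{t+1}=u_t+w_t$, $y_t=|x_t|+v_t$. A constant gain $u=gy$ gives contraction exactly when $|g|<1$. Use the recurrent form with zero base controller, no memory, and $H_t(y)=\theta y$. Then $\sigma_{t,k}=\prod_{j=k}^{t-1}|a_j\theta|$, so $R_t=S_t-1$ satisfies

$$R_0=1,\qquad R_{t+1}=1+\frac{2|\theta|R_t}{1+R_t},\qquad a_t=\frac{2}{1+R_t}.$$

The sequence $R_t$ converges monotonically to $R=|\theta|+\sqrt{1+\theta^2}$, and the applied gain $a_t\theta$ converges to $\operatorname{sign}(\theta)(1-1/R)$. As $\theta$ ranges over $\mathbb R$, this limit takes each value in $(-1,1)$ once.

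**Remark 1 (Uncertain models).** Suppose the plant belongs to a set over which $\alpha,\beta,L$ are common, and take the suprema in (6) over that set as well. The proof of Theorem 2 is unchanged. It gives a bijection onto the read-outs that make the loop contracting uniformly over the set.

## V. Converse Results

Theorem 2 is exact within either architecture. To reach arbitrary controllers we use the recurrent form and one further assumption, which also appears in [1, Thm. 6].

- **A4** *Contracting base state:* the $s$-equation in (2), with input $(\eta,u,y)$, is contracting.

This holds for static base controllers and for state feedback from a contracting observer.

**Theorem 3.** *Suppose A1, A2 and A4 hold, and consider the recurrent form.*

1. *For every memory dimension and every $H\in\mathbb H$, the feedback $\mathcal N(H)$ defines a Lipschitz controller with a contracting and Lipschitz closed loop.*
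2. *Let (3) be any Lipschitz controller with a contracting closed loop, and take $\dim r=\dim\phi$. There is an $H\in\mathbb H$ such that the controller defined by $\mathcal N(H)$ produces the same $u$ as (3), for all $(\eta,y)$ and all $s_0$, whenever $r_0=\phi_0$.*

The converse in [1] requires the target controller to stabilize the observer, or requires a special structure such as certainty equivalence. The class that it uses also contains non-contracting loops. Theorem 3 has neither limitation.

## VI. Direct Parameterizations with Periodic Gains

The recursion (7) involves ever longer horizons, and (10) may represent a time-invariant controller by a time-varying parameter. We now give a finite construction that avoids both features.

### A. The Periodic Policy Class

Let $H_\theta$, $\theta\in\mathbb R^{n_\theta}$, be time-invariant read-outs with $\operatorname{Lip}(H_\theta)\le\ell(\theta)$. For $a\in\mathbb R^t$, write $\sigma_t(\theta,a)$ for $\sigma_{t,0}$ under the feedback $G_j=a_jH_\theta$, $j<t$.

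Choose a period $N$ with $\beta\alpha^N\le1/4$, and upper bounds $b_t(\theta,a)\ge\sigma_t(\theta,a)$ for $0\le t<N$. Fix a smooth $\psi:\mathbb R\to(0,1]$ with $\psi(\tau)=1$ for $\tau\le1/2$ and $\tau\psi(\tau)\le1$ for all $\tau$. Define

$$a_t=\psi\Big(4\beta LN\alpha^{N-1-t}\,\ell(\theta)\,b_t(\theta,a_0,\dots,a_{t-1})\Big),\qquad 0\le t<N. \tag{11}$$

Extend the gain by $a_{t+N}=a_t$ and apply $\mu_t=a_tH_\theta(\zeta_t)$.

**Theorem 4.** *Under the assumptions of Theorem 2, the following hold.*

1. *For every $\theta$, the closed loop is Lipschitz and is contracting with rate $2^{-1/N}$.*
2. *Fix $\theta$. Suppose $b_t(\theta,\mathbf 1)\le b_*\lambda^t$ for $0\le t<N$, where $b_*$ and $\lambda\in(0,1)$ do not depend on $N$. Then $a_t\equiv1$ for all sufficiently large $N$. With $b_t=\sigma_t$, this applies to every $H_\theta\in\mathbb S$.*
3. *If $\ell$ and the $b_t$ are smooth, then the gains are smooth in $\theta$.*

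The map $f_q$ may also depend on $\theta$, provided $\alpha,\beta,L$ are valid for all $\theta$. Loose bounds $b_t$ can reduce coverage, but never affect the guarantee in part 1.

### B. Smooth Sensitivity Bounds

The exact sensitivities need not be smooth in $\theta$. We give two ways to obtain smooth bounds.

For the first, replace $\mu_t$ in (5) by $\mu_t+p_t$, and include the arbitrary signal $p$ in $e$. The constants $\alpha,\beta$ remain valid, and we enlarge $L$ if necessary. Call a read-out *internally contracting* if it makes this modified loop contracting.

For the second, suppose the update $\chi\mapsto F(\chi,e,aH_\theta(Z(\chi,e)))$ is given as a feedforward network with $n_\sigma$ scalar Lipschitz activations. Assume its weights are smooth in $(\theta,a)$ and that $e$ enters only through biases. Drop the biases and replace each activation by multiplication by either endpoint of its slope interval. This gives $V=2^{n_\sigma}$ matrices $\Phi_i(\theta,a)$. Following the power-sum approximations of the joint spectral radius in [19], put

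$$b_t=L\Big(\alpha^{2Nt}+\sum_{i_0,\dots,i_{t-1}}\big\|\Phi_{i_{t-1}}(\theta,a_{t-1})\cdots\Phi_{i_0}(\theta,a_0)\big\|_F^{2N}\Big)^{1/(2N)}. \tag{12}$$

**Proposition 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *Suppose (5) does not depend on $\theta$, and $\operatorname{Lip}(H_{\theta'}-H_\theta)\to0$ whenever $\theta'\to\theta$. Then there are smooth upper bounds $b_t$ for which Theorem 4.2 applies to every internally contracting $H_\theta$.*
2. *In the network case, (12) is a smooth upper bound on $\sigma_t$. Theorem 4.2 applies whenever the matrices $\Phi_i(\theta,1)$ have joint spectral radius less than one.*

Part 1 includes all linear combinations of a finite dictionary of Lipschitz maps. In particular, every internally contracting time-invariant read-out lies in a smooth unconstrained family that satisfies R1 and contains the base controller.

For Example 1, take the recurrent form without memory and $H_\theta(y)=\theta y$. Both $H_0$ and $H_1$ are internally contracting, by triangularity. For large $N$ we obtain a smooth family $u_t=a_t(\theta)\theta y_t$ of periodic controllers, all with contracting loops, that contains both $u=0$ and $u=y$. By Theorem 1, no time-invariant family does this.

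### C. Computational Cost

The sensitivities (6) are global Lipschitz constants, and (12) has exponentially many terms. The next result shows that some such cost is inherent in complete parameterizations. It adapts the max-cut reduction used for matrix norms in [20].

**Proposition 2.** *Consider the plants $x_{t+1}=u_t+w_t$, $y_t=\operatorname{abs}(x_t)+v_t$ in every dimension. Suppose a polynomial-time algorithm maps the dimension, in unary, and any binary string $\theta$ to a controller with a contracting closed loop. Suppose also that every rational matrix $K$ for which $u=Ky$ gives a contracting loop is returned, as a matrix, for some $\theta$ of length polynomial in the size of $K$. Then $\mathrm{NP}=\mathrm{coNP}$.*

## VII. Conclusions

For globally Lipschitz plants with a contracting base loop and observer, one signal-independent scalar gain turns the d-tube guarantee of [1] into contraction and Lipschitzness. It discards no stabilizing read-out. Under A4, the recurrent form gives all and only the Lipschitz controllers with contracting closed loops. A continuous time-invariant parameterization cannot do this in general.

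Two limitations remain. Our smooth families are shown to cover only the controllers described in Proposition 1. We also give no efficient method for computing tight sensitivity bounds. Since any upper bound preserves stability in Theorem 4, tractable relaxations for structured plants are a natural next step.

## Appendix

### A. Useful Lemmas

The first lemma is a standard perturbation estimate.

**Lemma 1.** *Let $\xi_{t+1}=F_t(\xi_t,\nu_t)$ be contracting with constants $\alpha,\beta$, and let each $F_t$ be $L$-Lipschitz in $\nu$. Any two trajectories satisfy*

$$|\Delta\xi_t|\le\beta\alpha^{t-k}|\Delta\xi_k|+\beta L\sum_{j=k}^{t-1}\alpha^{t-1-j}|\Delta\nu_j|. \tag{13}$$

*If the output maps are uniformly Lipschitz, then the system is Lipschitz, and a cascade of such systems is contracting.*

*Proof.* For $k\le j\le t$, let $\xi^{(j)}$ be the state at time $t$ obtained from $\xi^a_k$ by applying $\nu^a$ before time $j$ and $\nu^b$ from time $j$ onward. Then $\xi^{(t)}=\xi_t^a$ and $|\xi^{(k)}-\xi^b_t|\le\beta\alpha^{t-k}|\Delta\xi_k|$.

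The trajectories defining $\xi^{(j+1)}$ and $\xi^{(j)}$ differ by at most $L|\Delta\nu_j|$ at time $j+1$, and share their input afterwards. Hence $|\xi^{(j+1)}-\xi^{(j)}|\le\beta L\alpha^{t-1-j}|\Delta\nu_j|$. Summing gives (13).

The Lipschitz property follows from (13) and Young's convolution inequality. In a cascade with a common external input, the input difference of the downstream system is bounded by a decaying exponential times the upstream state difference at time $k$. Inserting this in (13) gives contraction at any rate in $(0,1)$ larger than both component rates. ∎

Apply (13) to (5), closed by $G\in\mathbb H$, with a common $e$. Since $|\Delta\mu_j|\le\operatorname{Lip}(G_j)\sigma_{j,k}|\Delta\chi_k|$, we obtain

$$m_{t,k}\le\beta\alpha^{t-k}+\beta L\sum_{j=k}^{t-1}\alpha^{t-1-j}\operatorname{Lip}(G_j)\,\sigma_{j,k}. \tag{14}$$

The second lemma is a discrete version of a classical Perron-type argument for linear systems [21].

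**Lemma 2.** *If $\sum_{k=0}^t m_{t,k}\le M$ for every $t$, with $M>1$, then $m_{t,k}\le M(1-1/M)^{t-k}$.*

*Proof.* By (6), $m_{t,i}\le m_{t,k}m_{k,i}$ for $i\le k\le t$. Fix $t$ and put $P_k=\sum_{i=0}^k m_{t,i}$. Then $P_k\le Mm_{t,k}$, so for $k\ge1$,

$$P_{k-1}=P_k-m_{t,k}\le(1-1/M)P_k.$$

The claim follows from $P_t\le M$ and $m_{t,k}\le P_k$. ∎

### B. Proof of Theorem 1

*1) Realizing differences.* Take two trajectories of a controller. Suppose there are sequences $\delta x,\delta\omega$ such that, for all $t$ and $i$,

$$\delta x_{t+1}=A\,\delta\omega_t+B\Delta u_t,\qquad \Delta y_t=C\,\delta\omega_t,\qquad |\delta\omega_{t,i}|\le4|\delta x_{t,i}|. \tag{15}$$

For real $\delta$, the function $\tau\mapsto4|\tau+\delta|-4|\tau|$ takes every value in $[-4|\delta|,4|\delta|]$. We can therefore choose $x^b_t$ so that $x^a_t=x^b_t+\delta x_t$ gives $\Delta\omega_t=\delta\omega_t$. Define $w,v$ so that trajectory $b$ satisfies (8). By (15), trajectory $a$ satisfies (8) with the same $w,v$. The two controller trajectories thus extend to closed-loop trajectories with common disturbances and $\Delta x=\delta x$.

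*2) A steady-state invariant.* Let a time-invariant controller give a contracting loop. For two of its trajectories with the same $y$, condition (15) holds with $\delta\omega=0$, $\delta x_0=0$ and $\delta x_{t+1}=B\Delta u_t$. Closed-loop contraction then shows that the controller is itself contracting.

For each constant $y$, some iterate of its state map is therefore a strict contraction, and the state map has a unique, globally attracting fixed point. Let $\kappa(y)$ be the output there. Write

$$\kappa([1;0])-\kappa([0;0])=[J;J'].$$

A realization of $u=0$ has $J=0$, and a realization of $u=y$ has $J=1$.

*3) The value $J=1/2$ is impossible.* Suppose $J=1/2$. The two controller equilibria have $\Delta y=[1;0]$ and $\Delta u=[1/2;J']$. Choose the constant sequences

$$\begin{aligned}
\delta\omega&=[0;1;0], & \delta x&=[\tfrac12;\,J';\,\tfrac12+J'] &&\text{if }|J'|\ge\tfrac14,\\
\delta\omega&=[1;0;1], & \delta x&=[\tfrac12;\,1+J';\,\tfrac12+J'] &&\text{if }|J'|<\tfrac14.
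\end{aligned}$$

Direct substitution verifies (15) in both cases. Step 1 gives two closed-loop trajectories with common disturbances and a constant nonzero difference. This contradicts contraction.

*4) Continuity of $J$.* Fix $y$ and $\theta_0$. Let $g_\theta$ be the state map of $\mathcal K_\theta$ at input $y$, and let $\phi_\theta$ be its fixed point. Choose $n$ such that $g_{\theta_0}^n$ is $\tfrac12$-Lipschitz. This iterate maps the closed $\varepsilon$-ball about $\phi_{\theta_0}$ into the ball of radius $\varepsilon/2$.

By joint continuity and compactness, $g_\theta^n$ maps the $\varepsilon$-ball into itself for $\theta$ near $\theta_0$. Brouwer's theorem gives a fixed point of $g_\theta^n$ in the ball. It must equal $\phi_\theta$, which attracts every orbit. Hence $\phi_\theta$, and so $J$, is continuous in $\theta$.

On a connected space, a continuous function that omits $1/2$ cannot take both values $0$ and $1$. ∎

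### C. Proof of Theorem 2 & Corollary 1

*1) Contraction and Lipschitzness.* Let $G=\mathcal N(H)$ and $\ell=\operatorname{Lip}(H)$. Since $\sigma_{t,k}(0)\le L\beta\alpha^{t-k}$, we have $1\le S_t(0)\le1+cL$. As $S_t(G)\ge1$, it follows that $0<a_t\le1+cL$, so $G\in\mathbb H$. By (7),

$$\operatorname{Lip}(G_j)\sum_{k=0}^{j}\sigma_{j,k}(G)\le\ell\,a_jS_j(G)=\ell\,S_j(0)\le\ell(1+cL).$$

Sum (14) over $k=0,\dots,t$ and exchange the order of summation:

$$\sum_{k=0}^t m_{t,k}\le c+\beta L\sum_{j=0}^{t-1}\alpha^{t-1-j}\operatorname{Lip}(G_j)\sum_{k=0}^{j}\sigma_{j,k}\le c+cL\ell(1+cL)=M.$$

Lemma 2 gives (9). The closed-loop state and output maps are uniformly Lipschitz, so $e\mapsto z$ is Lipschitz by Lemma 1.

*2) Bijectivity.* If $G=\mathcal N(H)$, then (7) implies (10). Hence $\mathcal N$ is injective.

Conversely, let $G\in\mathbb S$ have closed-loop rate $\alpha'$ and overshoot $\beta'$. Then $S_t(G)\le1+L\beta'/(1-\alpha')$ for all $t$, so (10) defines an element $H\in\mathbb H$. Let $G'=\mathcal N(H)$. If $G'_j=G_j$ for all $j<t$, then $S_t(G')=S_t(G)$, and (7) and (10) give $G'_t=G_t$. By induction, $\mathcal N(H)=G$.

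*3) The decoupled case.* System (5) is time-invariant, so the hypothesis holds from every starting time. Thus $\sigma_{t,k}(G)=\sigma_{t,k}(0)$ for all $G$, and $a_t=1$. ∎

*4) Corollary 1.* The hypotheses of [1, Thm. 4] include A1 and A3. They also state that the output maps are Lipschitz, that $f,f_b,f_q$ are Lipschitz in their inputs, and that the observer is a Lipschitz system. It remains to check A2.

One step of the observer's Lipschitz bound, from equal initial states, shows that $f_o$ is Lipschitz in its inputs. One step of the contraction bounds shows that $f_o$, $f_q$ and the base-loop update are Lipschitz in their states. In the base loop, $v$ and $\tilde u$ can assign any value to $(y,u)$ on one trajectory, and the value on the other differs by at most a constant times $|[\Delta x;\Delta s]|$. Since $f$ and $f_b$ are Lipschitz in their inputs, they are therefore Lipschitz in their states as well. Now apply Theorem 2 with $H_t$ equal to the output map of $\mathcal Q$. ∎

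### D. Proof of Theorem 3

Part 1 follows from Theorem 2, because the controller has state $[s;r]$ and uniformly Lipschitz maps.

For part 2, define $G\in\mathbb H$ by

$$G_t(r,s,\eta,y)=\big[\,h_{K,t}(r,\eta,y)-h_b(s,\eta,y)\,;\ f_{K,t}(r,\eta,y)\,\big].$$

Under this feedback, $(r,u)$ satisfies (3) whatever the value of $s$. The $(x,r)$-subsystem is therefore the given contracting closed loop. It drives the $s$-equation through $(\eta,u,y)$, which is a uniformly Lipschitz function of $(x,r,e)$. By A4 and Lemma 1 the cascade is contracting, so $G\in\mathbb S$. Take $H=\mathcal N^{-1}(G)$. ∎

### E. Proof of Theorem 4

*1) Stability.* Since $\tau\psi(\tau)\le1$, equation (11) gives

$$\beta L\alpha^{N-1-j}a_j\ell(\theta)b_j\le\frac1{4N},\qquad 0\le j<N.$$

By (14), $m_{N,0}\le\tfrac14+\tfrac14=\tfrac12$. By periodicity, the same bound holds over every complete period.

Each single step is Lipschitz in the state with constant $\Lambda=L(1+\ell(\theta)L)\ge1$. The interval from $k$ to $t$ contains at least $(t-k)/N-2$ complete periods and fewer than $2N$ other steps. Hence

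$$m_{t,k}\le4\Lambda^{2N}2^{-(t-k)/N}.$$

Lemma 1 then gives Lipschitzness.

*2) Coverage.* We may assume $\lambda\ge\alpha$. If $a_0=\dots=a_{t-1}=1$, the argument of $\psi$ in (11) is at most $4\beta LN\ell(\theta)b_*\lambda^{N-1}$. For large $N$ this is at most $1/2$, so induction gives $a_t=1$ for every $t$. If $H_\theta\in\mathbb S$, then $\sigma_t(\theta,\mathbf1)\le Lm_{t,0}$ decays exponentially, as required.

*3) Smoothness.* Each $a_t$ is a finite composition of smooth functions. ∎

### F. Proof of Proposition 1

*1) Internally contracting read-outs.* We compute sensitivities for the loop with the signal $p$. They dominate those of the original loop.

Let $G,G'$ have Lipschitz constants at most $\ell$, with $\operatorname{Lip}(G'-G)\le\varepsilon$, and put $\Lambda=L(1+\ell L)$. Take two trajectories under $G'$ with common inputs. They are also trajectories under $G$, with perturbations

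$$p^i_j=p_j+(G'_j-G_j)(\zeta^i_j),\qquad i\in\{a,b\}.$$

These satisfy $|\Delta p_j|\le\varepsilon L\Lambda^j|\Delta\chi_0|$. Let $\zeta^*$ be the response under $G$ from $\chi_0^b$ with perturbation $p^a$. Then

$$|\zeta^a_t-\zeta^*_t|\le\sigma_{t,0}(G)|\Delta\chi_0|,\qquad |\zeta^*_t-\zeta^b_t|\le L^2\sum_{j<t}\Lambda^{t-1-j}|\Delta p_j|.$$

Adding these bounds, and then exchanging $G$ and $G'$, gives

$$|\sigma_{t,0}(G')-\sigma_{t,0}(G)|\le\varepsilon L^3t\Lambda^{t-1}.$$

Hence $\sigma_t(\theta,a)$ is continuous. A continuous function on a Euclidean space can be approximated uniformly by smooth functions, so there is a smooth $b_t$ with $\sigma_t\le b_t\le\sigma_t+\alpha^t$. If $H_\theta$ is internally contracting, then $b_t(\theta,\mathbf1)$ decays exponentially.

*2) Networks.* Along two trajectories with a common input, each activation multiplies the difference of its arguments by a secant slope. Thus $\Delta\chi_{j+1}=\Phi\,\Delta\chi_j$ for a matrix $\Phi$ that depends on these slopes. A path through a feedforward network meets each activation at most once, so $\Phi$ is affine in each slope separately. It therefore lies in the convex hull of the $\Phi_i(\theta,a_j)$.

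A product of $t$ such matrices lies in the convex hull of the products in (12). If $\pi_t$ is the largest Frobenius norm among those products, then for $t<N$,

$$\sigma_t\le L\pi_t\le b_t\le L(1+V^t)^{1/(2N)}\max(\alpha^t,\pi_t)\le L\sqrt{2V}\max(\alpha^t,\pi_t).$$

The expression under the root in (12) is smooth and positive, so $b_t$ is smooth. When the joint spectral radius at $a=1$ is less than one, $\pi_t$ decays exponentially there, with constants independent of $N$. ∎

### G. Proof of Proposition 2

Deciding whether a graph has a cut of size at least a given integer $k\ge1$ is NP-complete [22]. Let the graph have $n$ vertices and Laplacian $\mathcal L$, and put $W=\mathcal L/(4k)$. Take the plant of dimension $2n+1$, with blocks $x^{(0)},x^{(1)},x^{(2)}$ of sizes $1,n,n$, and the static controller

$$u^{(0)}=\mathbf1^\top y^{(2)},\qquad u^{(1)}=\mathbf1\,y^{(0)},\qquad u^{(2)}=Wy^{(1)}.$$

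Under common disturbances,

$$\Delta x^{(0)}_{t+3}=\delta_0\,(\delta_2^\top W\delta_1)\,\Delta x^{(0)}_t,$$

where $\delta_0\in[-1,1]$ and $\delta_1,\delta_2\in[-1,1]^n$ collect secant slopes of the absolute value. Any choice of slopes $\pm1$ can be imposed at every step, by choosing the initial states and $w$ to place both trajectories in the corresponding orthant.

Since $W$ is positive semidefinite, the largest possible magnitude of the multiplier is

$$\rho=\max_{\delta\in\{\pm1\}^n}\delta^\top W\delta=\frac{\text{maximum cut size}}{k}.$$

For $t\ge2$, the differences in the other two blocks are bounded by constants times $|\Delta x^{(0)}_{t-1}|$ and $|\Delta x^{(0)}_{t-2}|$. So the loop is contracting exactly when $\rho<1$, that is, when there is no cut of size at least $k$.

A string $\theta$ for which the algorithm returns this gain matrix would be a polynomially checkable certificate of that fact. A coNP-complete problem would then lie in NP, so $\mathrm{NP}=\mathrm{coNP}$. ∎
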